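# Symmetric Nearest-Neighbor Depletion in High Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Nearest-neighbor clustering compares the proportion of each cluster's neighbors that come from the same cluster with its value under random labeling. The population analysis of Chen and Lin covers three patterns: both proportions are above baseline, or one is above and the other below, in either order. We study the fourth pattern, in which both are below baseline. It occurs in every dimension, and we determine how deep it can be, up to a logarithmic factor in the exponent. Consider the directed $k$-nearest-neighbor graph on $N$ observations from two arbitrary densities on $\mathbb R^d$. Although one expected proportion can be exponentially small in $d$, the larger of the two is always at least $(2d)^{-C\log(eN/k)}$ times its baseline. For balanced samples, the worst case is polynomially small in $d$ when $N/k$ is bounded, and it is exponentially small if and only if $N/k$ is exponentially large. The proof rests on a small-ball comparison for arbitrary random vectors and a dimension-free reverse moment inequality for inner products.

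## 1 Introduction

Within-cluster edge counts on nearest-neighbor graphs are a standard tool for comparing high-dimensional samples [10, 18]. Their usual justification is that observations tend to choose neighbors from their own distribution. This can fail when the distributions differ in scale, because a dispersed cluster then draws its neighbors from a concentrated one. Chen and Lin [5] use this asymmetry in their clustering method NAC, and Chen [4] quantifies its effect on testing power.

Under a scale difference, the concentrated cluster still prefers itself. Every pattern in the population theorem of [5] has such a cluster. This leaves a natural question: can both clusters avoid themselves, and how completely?

Two examples show what is at issue. Take two samples of size $n\ge k$ in $\mathbb R^d$, and put $N=2n$. First, let one distribution be uniform on the ball $|x|\le0.01$ and the other uniform on the shell $1\le|x|\le1.01$. A shell point can choose another shell point only if the cosine of their angle exceeds $1/3$. The expected within-cluster proportion of the shell is therefore at most $(N/k)e^{-d/18}$ times its baseline.

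Second, for $d\ge4$, inscribe two regular simplices with $\lfloor d/2\rfloor$ vertices in the unit sphere, centered at the origin and lying in orthogonal subspaces. Spread each distribution evenly over tiny balls around the vertices of one simplex. Vertices of different simplices are at distance $\sqrt2$, and vertices of the same simplex are farther apart. A within-cluster edge then requires two observations at the same vertex, so both proportions are at most $(N/k)/\lfloor d/2\rfloor$ times their baselines.

The first example depletes one cluster exponentially, while the second depletes both only polynomially. We show that this contrast is forced by Euclidean geometry unless $N/k$ is very large. Table 1 summarizes the result.

**Table 1.** Order of the largest possible value of $\log(\text{baseline}/\text{expected proportion})$ as $d\to\infty$, for two samples of size $n\ge\max\{k,\log^2d\}$. Here $a>0$ is fixed.

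| Setting | For one cluster | For both clusters at once |
|---|---|---|
| $N/k$ bounded | $d$ | $\log d$ |
| $N/k\asymp d^a$ | $d$ | between $\log^2d/\log\log d$ and $\log^2d$ |
| $N/k\ge e^{ad}$ | $d$ | $d$ |

The main contribution is the distribution-free lower bound behind the last column. Section 2 defines the fourth pattern and shows that it occurs. Section 3 bounds its depth, and Section 4 states the two inequalities behind the lower bound. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Symmetric depletion in nearest-neighbor graphs

Draw independent samples of sizes $m,n\ge2$ from distributions $F_1,F_2$ with densities on $\mathbb R^d$, and let $N=m+n$. For $1\le k\le N-1$, direct an edge from each observation to its $k$ nearest Euclidean neighbors in the pooled sample. Let $R_a$ count the edges within cluster $a$. Following [5], the within-cluster proportions and their random-labeling baselines are
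$$
p_{11,k}=\frac{R_1}{km},\qquad p_{22,k}=\frac{R_2}{kn},\qquad
p_{11}^{(0)}=\frac{m-1}{N-1},\qquad p_{22}^{(0)}=\frac{n-1}{N-1}.
$$
We study the ratios
$$
\rho_a=\frac{\mathbb E\,p_{aa,k}}{p_{aa}^{(0)}}=\frac{N-1}{k}\,\mathbb P(i\to j),\tag{1}
$$
where $i\ne j$ are fixed indices in cluster $a$. Pattern 1 of [5] has both ratios above one, and Patterns 2 and 3 have one on each side. The remaining case is
$$
\textbf{Pattern 4: symmetric depletion,}\qquad \rho_1<1,\quad\rho_2<1 .
$$

This pattern reverses the signal used by NAC. By [5, Appendix A], the population version of its weighted statistic $Z_w$ is $m(\rho_1-1)+n(\rho_2-1)$ times a function maximized at the true partition. Under Pattern 4, the true partition therefore minimizes it. If also $m=n$ and $\rho_1=\rho_2$, the population version of the contrast statistic $Z_d$ vanishes identically.

For fixed $k$ and fixed distinct continuous densities, Pattern 4 disappears as the two sample sizes grow proportionally [10]. In finite samples, below-chance classification is known as anti-learning. Kowalczyk and Chapelle [13] studied it on symmetric polyhedra, and the simplex example above is of their type. Bleakley and Ramdas [3] showed that, with one training point per class, the nearest-neighbor rule can be worse than chance even on the line. Pattern 4 likewise needs no minimum dimension.

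**Proposition 2.1 (Existence).** *For every $d\ge1$, $m=n\ge2$ and $1\le k\le N-3$, there are densities for which $\rho_1=\rho_2<1$.*

The proof is in Appendix A.

## 3 The depth of symmetric depletion

The depth of Pattern 4 is measured by $\max\{\rho_1,\rho_2\}$. Stone's cone argument [20] gives $\rho_a\ge c\,5^{-d}$ for each cluster separately, and we know of no earlier distribution-free bound that is better than exponential. The shell example shows that any such improvement must treat the two clusters together. The relevant parameter is
$$
\ell=\min\{d,\ \log(eN/k)\}.
$$

**Theorem 3.1 (Depth of symmetric depletion).**

*(a) For all $d,m,n,k$ and all pairs of densities,*
$$
\max\{\rho_1,\rho_2\}\ \ge\ \exp\Big\{-C\,\ell\log\frac{2d}{\ell}\Big\}.
$$

*(b) If $m=n\ge\max\{k,\log^2d\}$, there are densities for which*
$$
\max\{\rho_1,\rho_2\}\ \le\ C\exp\Big\{-c\,\ell\,\frac{\log 2d}{\log 2\ell}\Big\}.
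$$

The proof is in Appendix D. The two exponents differ by a factor of at most $C\min\{\log2\ell,\log(2d/\ell)\}$. They have the same order when $N/k$ is bounded and when $N/k$ is exponential in $d$. Since $\ell=o(d)$ implies $\ell\log(2d/\ell)=o(d)$, the balanced worst case is exponentially small exactly in the latter regime.

For $k=1$, the proportion $p_{aa,1}$ is the leave-one-out accuracy of the nearest-neighbor classifier on class $a$. With balanced classes and polynomially many observations, its expected overall accuracy is therefore at least $e^{-O(\log^2d)}$. With exponentially many observations it can be $e^{-\Omega(d)}$.

The point configurations in part (b) are known. They are the locally dense codes of Dumer, Micciancio and Sudan [7], which Karthik and Manurangsi [12] used to realize dense bipartite graphs in low dimension. Part (b) adapts them to random samples. Part (a) shows that no pair of distributions does much better.

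## 4 Comparing within-cluster and between-cluster distances

The geometric content of Theorem 3.1(a) is easiest to state at a fixed radius. A prime denotes an independent copy.

**Theorem 4.1 (Small-ball comparison).** *Let $X,Y$ be arbitrary independent random vectors in $\mathbb R^d$, and let $r_0>0$ and $\lambda\ge1$. If $\mathbb P(|X-Y|\le r_0)\ge e^{-\lambda}$, then*
$$
\mathbb P(|X-X'|\le r_0)+\mathbb P(|Y-Y'|\le r_0)\ \ge\ (2+d/\lambda)^{-C\lambda}.
$$

The radius is the same on both sides. This matters for nearest neighbors, since in high dimensions a slight enlargement of a ball can capture the whole sample. Appendix C proves the theorem in a form that lets the radius vary from point to point.

Distribution-free comparisons of small-ball probabilities include the 123 theorem [2] and the symmetrization inequalities of [6, 15], which cover the case where $Y$ is distributed as $-X$. Their constants are covering or packing numbers and grow exponentially with $d$. Theorem 4.1 is polynomial in $d$ for each fixed $\lambda$.

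The theorem also has a finite consequence. Suppose two sets of $M$ points each have all internal distances greater than one, while $\delta M^2$ pairs between them are within distance one. Then $M\le(2+d)^{C\log(e/\delta)}$. For complete bipartite contact graphs a linear bound is known [8]. For fixed $\delta$, the Reed–Solomon construction of [12] shows that our exponent is optimal up to a factor of order $\log\log(3/\delta)$.

On a sphere, bounds of this order come from tensor powers and rank [1, 21], a method also used for moment comparisons by Latała and Nayar [14]. To handle arbitrary distributions we need the following inequality, in which $\|\cdot\|_p$ is the $L^p$ norm.

Let $L\ge32$ be a multiple of four. Call a bounded random vector $X$ **$L$-regular** if
$$
\|\langle X,X'\rangle\|_L\le1
\qquad\text{and}\qquad
\|\langle X,z\rangle\|_q\le\sqrt{q/L}\quad\text{for all }|z|=1,\ 1\le q\le L .
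$$

**Theorem 4.2 (Reverse moment inequality).** *If $X$ and $Y$ are independent and $L$-regular, in any dimension, then*
$$
\|\langle X,Y\rangle\|_p\le C\sqrt{p/L}\qquad(1\le p\le L).
$$

The proof is in Appendix B. Monotonicity of moments gives only the bound $1$. The theorem says that, when no direction carries much of the vector, the lower moments fall off as they would for a Gaussian variable.

To apply it, we map the data so that closeness means having inner product at least one. If within-cluster closeness is rare, the high moments of this inner product are bounded. An extremal choice of the map makes a suitable part of the distribution regular. Theorem 4.2 then leaves too few close pairs of any kind. The maps are Möbius transformations, which Miller, Teng, Thurston and Vavasis [16] used to find separators in nearest-neighbor graphs.

## 5 Conclusion

Both clusters of a nearest-neighbor graph can fall below their baselines, in any dimension. Unlike the depletion of one cluster, this effect is limited by the ratio $N/k$ as well as by $d$. We determined its exponent up to constants for bounded and for exponential $N/k$, and up to a factor $O(\log2\ell)$ in general.

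We have not removed that factor. Applied to a spherical code and a random rotation of it, Theorem 4.1 bounds the size of a code with inner products below $\sqrt{\lambda/d}$, $1\le\lambda\le d/2$, by $(2+d/\lambda)^{C\lambda}$. This is the order of the classical bounds [1, 11]. Improving the exponent of Theorem 4.1 by an unbounded factor would therefore improve them too.

## Appendix A: Proof of Proposition 2.1

Put $s_j=(3/2)^je_1$ for $1\le j\le4$. Let $Q_1$ be uniform on $\{s_1,s_3,-s_2,-s_4\}$, and let $Q_2$ be its reflection in the origin. An observation from $F_a$ has its site at the origin with probability $1-\eta$, and otherwise has a site drawn from $Q_a$. It is then displaced uniformly within a sufficiently small ball. Call observations of the two kinds central and outer. By reflection, $\rho_1=\rho_2$.

Compare this model with the null model in which both $Q_a$ are replaced by their average. There, exchangeability makes both ratios equal to one.

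Condition on the set of outer indices, and suppose it has at most two elements. Since $k\le N-3$, central observations choose only central neighbors. Given the outer positions, the central neighbors of an outer observation form a uniformly random subset of the appropriate size. The two models can therefore differ in the conditional mean of $R_1+R_2$ only through edges between two outer observations.

An outer observation at site $x$ chooses one at site $y$ exactly when $|x-y|<|x|$, and there are no ties. This edge replaces one central neighbor. It changes the expected within-cluster count by $n/(N-2)$ if the two observations share a cluster, and by $-(n-1)/(N-2)$ otherwise. Summing over ordered pairs, with $\sigma=Q_1-Q_2$, the difference between the two models' values of $\mathbb E(R_1+R_2)$ is
$$
\frac{n^2\eta^2}{2}\iint\mathbf 1\{|x-y|<|x|\}\,d\sigma(x)\,d\sigma(y)+O(\eta^3)\qquad(\eta\to0).
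$$
Sites on opposite sides of the origin contribute nothing. Each side contributes
$$
\frac1{16}\sum_{\substack{1\le i,j\le4\\ j\le i+1}}(-1)^{i+j}=-\frac1{16}.
$$
The difference is thus negative for small $\eta$. ∎

## Appendix B: Proof of Theorem 4.2

We use two elementary facts. First, $\mathbb E\langle X,Y\rangle^p=\langle\mathbb EX^{\otimes p},\mathbb EY^{\otimes p}\rangle$ for independent bounded $X,Y$ and integer $p\ge1$. Hence $\mathbb E\langle X,X'\rangle^p\ge0$, and for even $p$,
$$
\|\langle X,Y\rangle\|_p^2\le\|\langle X,X'\rangle\|_p\,\|\langle Y,Y'\rangle\|_p.\tag{2}
$$
Second, if $\|Z\|_L\le C$ and $\mathbb P(|Z|>u)\le Ce^{-cLu^2}$ for $0<u\le1$, then
$$
\|Z\|_q\le C'\sqrt{q/L}\qquad(1\le q\le L).\tag{3}
$$
This is immediate for $q>L/2$. For $q\le L/2$, integrate the tail bound on $\{|Z|\le1\}$, and bound the rest by $\|Z\|_{2q}\,\mathbb P(|Z|>1)^{1/(2q)}\le Ce^{-cL/(2q)}$.

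Conditional expectations over finite partitions preserve regularity and approximate a bounded vector uniformly. We may therefore assume finite supports. Fix $L$ and the dimension. Let $\Gamma\ge1$ be the least constant such that
$$
\|\langle X,Y\rangle\|_p\le\Gamma\sqrt{p/L}\qquad(1\le p\le L)
$$
for all independent, finitely supported, $L$-regular $X,Y$. By (2), $\Gamma\le\sqrt L$. We will show that $\Gamma\le C\sqrt\Gamma$.

In Steps 1–3, $\mu$ is a finitely supported $L$-regular law.

**Step 1: bounded changes of measure.** Let $X\sim\nu$, where $\nu\le e^\kappa\mu$ and $1\le\kappa\le L$. We show that $X=M+R$, where $M$ and $R$ are functions of $X$, the vector $R/C$ is $L$-regular, and
$$
\big\||M|\big\|_q\le C\sqrt{(\kappa+q)/L}\qquad(q\ge1).\tag{4}
$$

For a nonempty subset $E$ of the support of $\nu$, put $b_E=\mathbb E[X\mid X\in E]$ and $\phi(E)=1+|b_E|^2$. The conditional law has $\mu$-density at most $e^y$, where $y=\kappa+\log(1/\nu(E))$. Regularity gives
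$$
|b_E|\le e^{y/q}\sqrt{q/L},\qquad q=\min\{y,L\},\tag{5}
$$
and hence $\phi(E)\le e^{8y/L}$. With $a=16/L\le1/2$, this reads
$$
\phi(E)^2\le\big(e^\kappa/\nu(E)\big)^a.\tag{6}
$$

Let $\Omega_1$ be the support of $\nu$. As long as $w_j=\nu(\Omega_j)\ge e^{-L}$, choose a nonempty $E_j\subseteq\Omega_j$ maximizing $\phi(E)\nu(E)^a$, and set $\Omega_{j+1}=\Omega_j\setminus E_j$. Define $M=b_{E_j}$ on $E_j$. Define $M=0$ on the final remainder, which has mass less than $e^{-L}$.

Comparison with $\Omega_j$ gives $\phi(E_j)\nu(E_j)^a\ge w_j^a$. Together with (6), this yields
$$
\phi(E_j)\le(e^\kappa/w_j)^a\le e^{32}.
$$
Thus $|b_{E_j}|^2\le C\{\kappa+\log(1/w_j)\}/L$. The sets $E_j$ with $w_j\le w$ have total mass at most $w$, so (4) follows.

Now fix $E=E_j$, a unit vector $z$ and $0<u\le1$. Let $E'=\{x\in E:\langle x-b_E,z\rangle\ge u\}$ and $\beta=\nu(E')/\nu(E)<1$. If $\beta>0$, the variance decomposition and the maximality of $E$ give
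$$
\phi(E)+\beta u^2\le\beta\phi(E')+(1-\beta)\phi(E\setminus E')
\le\phi(E)\{\beta^{1-a}+(1-\beta)^{1-a}\}.
$$
Since $(1-\beta)^{1-a}\le1-(1-a)\beta$, we obtain $\beta^{-a}\ge1-a+e^{-32}u^2$. This implies $\beta\le Ce^{-cLu^2}$, a bound that is trivial when $u^2\le2e^{32}a$. Adding the remainder, we find that $R=X-M$ satisfies
$$
\mathbb P(|\langle R,z\rangle|>u)\le Ce^{-cLu^2}\qquad(0<u\le1).
$$

The linear operation producing $M$ from $X$ is a conditional expectation followed by multiplication by an indicator, so it contracts $L^L$. Applying it in one variable, and then in both, gives
$$
\|\langle R,z\rangle\|_L\le2e,\qquad\|\langle R,R'\rangle\|_L\le4e^2 .
$$
By (3), $R/C$ is $L$-regular.

Write $t(x,y)=\langle x,y\rangle$, and let $\nu_1,\nu_2\le e^\kappa\mu$ be probability measures. Decompose both vectors. Use the definition of $\Gamma$ for the product of the two $R$ parts, and use (4) and regularity for the other three terms. Under $\nu_1\otimes\nu_2$, this gives
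$$
\|t\|_p\le C\Gamma\sqrt{p/L}+C\kappa/L\quad(1\le p\le L),\qquad|\mathbb Et|\le C\kappa/L,\tag{7}
$$
where the last bound comes from (5).

**Step 2: dependent pairs.** Let $T\ge1$, $t_T=\min\{t,T\}$ and $0<\eta\le L/(2T)$. For $y\le L/2$ we have $e^y\le1+y+2\sum_{p=2}^L|y|^p/p!$. Put $b=C\kappa/L$ and $\sigma=C\Gamma/\sqrt L$. Since $t_T\le t$ and $|t_T|\le|t|$, (7) gives
$$
\mathbb Ee^{\eta t_T}\le1+\eta b+\sum_{p\ge2}\frac{(2\eta b)^p+(2\eta\sigma\sqrt p)^p}{p!}\le\exp(2\eta b+C\eta^2\sigma^2).
$$
Consequently
$$
\log\mathbb E_{\nu_1\otimes\nu_2}e^{\eta t_T}\le CT\eta\kappa/L+C\Gamma^2\eta^2/L.\tag{8}
$$
This also holds for $\kappa>L$, because $t_T\le T$.

Next let $\pi$ be any law of a pair with marginals $\nu_1,\nu_2\ll\mu$. Write $D$ for relative entropy, $D_i=D(\nu_i\|\mu)$, and $I=D(\pi\|\nu_1\otimes\nu_2)$. We claim that
$$
\mathbb E_\pi t_T\le\frac I\eta+\frac{C\Gamma^2\eta}{L}+\frac{CT(1+D_1+D_2)}{L}.\tag{9}
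$$

Partition the support of $\nu_i$ according to $J=\lfloor\log_+(d\nu_i/d\mu)\rfloor$, and let $w_j=\nu_i(J=j)$. The conditional law on $\{J=j\}$ has $\mu$-density at most $e^{\kappa_i}$, where $\kappa_i=j+1+\log(1/w_j)$. We have $\mathbb EJ\le D_i+1/e$. Comparison with a geometric law shows that the entropy of $J$ is at most $\mathbb EJ+1$. Thus $\mathbb E_{\nu_i}\kappa_i\le2D_i+3$.

Apply (8) on each product of two cells, with $\kappa=\kappa_1+\kappa_2$. The function $\Phi=\eta t_T-CT\eta(\kappa_1+\kappa_2)/L$ then satisfies $\log\mathbb E_{\nu_1\otimes\nu_2}e^\Phi\le C\Gamma^2\eta^2/L$. The entropy inequality $\mathbb E_\pi\Phi\le I+\log\mathbb E_{\nu_1\otimes\nu_2}e^\Phi$ proves (9).

**Step 3: inner products of averages.** Suppose $\mu$ is symmetric. Let $1\le h\le L$, and let $U_1,\dots,U_h,V_1,\dots,V_h$ be independent with law $\mu$. Put
$$
\bar t=h^{-2}\sum_{i,j}t(U_i,V_j),
$$
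and define $\bar t_T$ in the same way from $t_T$. We show that
$$
\|\bar t\|_{L/2}\le C\Gamma/h.\tag{10}
$$

Let $\pi$ be another law of these $2h$ vectors, with $\Delta=D(\pi\|\mu^{\otimes2h})<\infty$. As in correlation rounding [17], we condition $(U_i,V_j)$ on $(U_{<i},V_{<j})$. Under $\pi$, the chain rule gives
$$
\sum_{i,j}I(U_i;V_j\mid U_{<i},V_{<j})=I(U;V)\le\Delta,
$$
and, for each $j$,
$$
\sum_i\mathbb E_\pi D(\pi_{U_i\mid U_{<i},V_{<j}}\|\mu)=\mathbb E_\pi D(\pi_{U\mid V_{<j}}\|\mu^{\otimes h})\le\Delta .
$$
The same holds with $U$ and $V$ exchanged. Apply (9) to the conditional laws and average over $i,j$. With $\eta=L/(2T\Gamma h)$,
$$
\mathbb E_\pi\bar t_T\le\frac{\Delta}{\eta h^2}+\frac{C\Gamma^2\eta}{L}+\frac{CT(1+2\Delta/h)}{L}
\le\frac{C_1\Gamma T}{h}\Big(1+\frac\Delta L\Big).
$$

For $\xi\ge0$, the event $\{\bar t_T>C_1\Gamma T(1+\xi)/h\}$ therefore has probability at most $e^{-\xi L}$. Otherwise, conditioning on it would contradict the last display.

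Take $T=e^\xi$. Regularity and Markov's inequality give $\mathbb P(\bar t\ne\bar t_T)\le h^2e^{-\xi L}$. Using symmetry and $1+\xi\le2e^{\xi/2}$, we obtain
$$
\mathbb P\big(|\bar t|>2C_1\Gamma y/h\big)\le4L^2y^{-2L/3}\qquad(y\ge1).
$$
Integration gives $\mathbb E\{h|\bar t|/(2C_1\Gamma)\}^{L/2}\le1+12L^2$, which proves (10).

**Step 4: the bound on $\Gamma$.** Let $X,Y$ be independent, finitely supported and $L$-regular. Multiplying $Y$ by an independent sign, we may assume it is symmetric. Let $p\le L/2$ be even, put $h=\lfloor L/(2p)\rfloor\ge L/(4p)$, and let $\bar Y$ be the average of $h$ independent copies of $Y$.

For fixed $x$, every term in the expansion of $\mathbb E\langle x,\bar Y\rangle^{hp}$ is nonnegative. Keeping the terms in which each copy appears $p$ times gives
$$
\mathbb E\langle x,\bar Y\rangle^{hp}\ge\frac{(hp)!}{h^{hp}(p!)^h}\big(\mathbb E\langle x,Y\rangle^p\big)^h\ge e^{-hp}\big(\mathbb E\langle x,Y\rangle^p\big)^h.
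$$
Thus $\|\langle x,Y\rangle\|_p\le e\|\langle x,\bar Y\rangle\|_{L/2}$. Integrating over $x$ and using (2) and (10),
$$
\|\langle X,Y\rangle\|_p\le e\|\langle X,\bar Y\rangle\|_{L/2}\le e\|\langle\bar Y,\bar Y'\rangle\|_{L/2}^{1/2}\le C\sqrt{\Gamma p/L}.
$$
For other $p$, round up to an even integer, and use $\|\langle X,Y\rangle\|_L\le1$ if that integer exceeds $L/2$. Hence $\Gamma\le C\sqrt\Gamma$, so $\Gamma\le C^2$. ∎

## Appendix C: Proof of Theorem 4.1

Let $F_1,F_2$ be Borel probability measures on $\mathbb R^d$, let $\mu=(F_1+F_2)/2$, and let $r:\mathbb R^d\to(0,\infty)$ be measurable. Write $x\sim y$ when $2|x-y|^2\le r(x)^2+r(y)^2$. Put
$$
\varepsilon_a=(F_a\otimes F_a)\{x\sim y\},\qquad\varepsilon=(\varepsilon_1+\varepsilon_2)/2 .
$$
Balls are closed.

**Proposition C.1 (Variable radii).** *Let $\lambda\ge1$ and $r_0>0$. Suppose a Borel set $A$ lies in a ball of radius $r_0$ and has $\mu(A)\ge e^{-\lambda}$. Suppose also that every $x\in A$ satisfies*
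$$
r(x)\ge r_0/2,\qquad\mu\{y:y\sim x\}\ge e^{-\lambda}.
$$
*Then $\varepsilon\ge(2+d/\lambda)^{-C\lambda}$.*

*Proof.* Set
$$
p=2\lceil\lambda\rceil,\qquad L=C_0p,\qquad H=4(1+d/L),
$$
where the even integer $C_0\ge16$ is chosen at the end. No constant in Steps 1–4 depends on $C_0$. Since $H\le(2+d/\lambda)^2$, it suffices to derive a contradiction from $\varepsilon\le H^{-16L}$.

**Step 1: rare within-cluster closeness bounds moments.** Let $\mu(S)>0$. Suppose a measurable map $v:S\to\mathbb R^{d+1}$ satisfies $|v|^2\le H$, and $t(x,y):=\langle v(x),v(y)\rangle\le1$ whenever $x\not\sim y$. Let $V$ be the image under $v$ of a draw from $\mu(\cdot\mid S)$. We claim that
$$
\mathbb E\langle V,V'\rangle^L\le6+2H^{L+1}\varepsilon/\mu(S)^2.\tag{11}
$$

The odd moment $\iint_{S^2}t^{L+1}\,dF_a\,dF_a$ is nonnegative. Hence
$$
\iint_{S^2}|t|^{L+1}\,dF_a\,dF_a\le2\iint_{S^2}t_+^{L+1}\,dF_a\,dF_a\le2F_a(S)^2+2H^{L+1}\varepsilon_a .
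$$
As $t^L\le1+|t|^{L+1}$, it follows that
$$
\Big|\int_Sv^{\otimes L}\,dF_a\Big|^2\le3F_a(S)^2+2H^{L+1}\varepsilon_a .
$$
Average over $a$. Convexity of the squared norm and $F_1(S)^2+F_2(S)^2\le4\mu(S)^2$ give (11).

Suppose in addition that $|v|^2=H$ on $S$. The left side of (11) is the squared Frobenius norm of the second-moment matrix of $V^{\otimes L/2}$. This matrix has trace $H^{L/2}$ and rank at most
$$
\binom{d+L/2}{L/2}\le\{e(1+2d/L)\}^{L/2}\le(H/2)^L .
$$
The left side of (11) is therefore at least $2^L\ge8$, which is Welch's argument [21]. In this case
$$
\mu(S)\le(\varepsilon H^{L+1})^{1/2}\le\tfrac12H^{-7L}.\tag{12}
$$

**Step 2: a family of maps.** Put $u(x)=r(x)^2/2$ and $f(x,y)=u(x)+u(y)-|x-y|^2$, so that $x\sim y$ means $f(x,y)\ge0$. For $\omega=(o,s)\in\mathbb R^d\times(0,\infty)$, define
$$
w(x)=|x-o|^2-u(x),\qquad g_\omega(x)=\frac{w(x)+s}{2\sqrt{s\,u(x)}},
$$
and, where $g_\omega>0$,
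$$
v_\omega(x)=\frac{\big(2\sqrt s\,(x-o),\ w(x)-s\big)}{w(x)+s}\in\mathbb R^{d+1}.
$$
Since $f(x,y)=2\langle x-o,y-o\rangle-w(x)-w(y)$, expansion gives
$$
\langle v_\omega(x),v_\omega(y)\rangle=1+\frac{2s\,f(x,y)}{(w(x)+s)(w(y)+s)},\qquad|v_\omega|^2=1+g_\omega^{-2}.\tag{13}
$$
On $\{g_\omega>0\}$, then, $x\sim y$ is equivalent to $\langle v_\omega(x),v_\omega(y)\rangle\ge1$.

Let $\gamma_0=(H-1)^{-1/2}$. For every $\omega$,
$$
\mu\{g_\omega\le\gamma_0\}\le H^{-7L}.\tag{14}
$$
To see this, apply (12) twice. On $\{0<g_\omega\le\gamma_0\}$ we have $|v_\omega|^2\ge H$, and we shorten $v_\omega$ to length $\sqrt H$. On $\{g_\omega\le0\}$ we have $w<0$, so $x\not\sim y$ implies $\langle x-o,y-o\rangle<0$. There we use $\sqrt H(x-o)/|x-o|$, with an arbitrary direction at $x=o$.

We also need to change $\omega$. Given a unit vector $z\in\mathbb R^{d+1}$ and $0\le\tau<1$, write $\tau z=(b,b_0)$ and define $\omega'=(o',s')$ by
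$$
o'=o+\frac{\sqrt s\,b}{1-b_0},\qquad s'=\frac{s(1-\tau^2)}{(1-b_0)^2}.
$$
Completing the square gives
$$
(w(x)+s)\{1-\tau\langle v_\omega(x),z\rangle\}=(1-b_0)\{|x-o'|^2-u(x)+s'\}.
$$
Thus, on $\{g_\omega>0\}$,
$$
g_{\omega'}=g_\omega\,\frac{1-\tau\langle v_\omega,z\rangle}{\sqrt{1-\tau^2}}.\tag{15}
$$

**Step 3: an extremal choice.** Define the finite quantity
$$
\Psi=\sup_{\omega,\ \gamma\ge\gamma_0}\gamma^{-2L}\mu\big(A\cap\{g_\omega\le\gamma\}\big).
$$
By (14), for all $\omega$ and all $\gamma>0$,
$$
\mu\big(A\cap\{g_\omega\le\gamma\}\big)\le\Psi\gamma^{2L}+H^{-7L}.\tag{16}
$$
If $o$ is the center of the ball containing $A$ and $s=r_0^2$, then $g_\omega\le\sqrt8$ on $A$. Hence $\Psi\ge e^{-\lambda}8^{-L}\ge H^{-2L}$.

Fix $\omega$ and $\gamma\ge\gamma_0$ attaining at least half the supremum, and let $S=A\cap\{\gamma_0<g_\omega\le\gamma\}$. Since $\gamma^{2L}\ge H^{-L}$, (14) gives
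$$
\mu(S)\ge\tfrac14\Psi\gamma^{2L}\ge\tfrac14H^{-3L}.\tag{17}
$$
Let $V$ and $W$ be the images under $v_\omega$ of independent draws from $\mu(\cdot\mid S)$ and $\mu(\cdot\mid g_\omega>\gamma_0)$. Both have squared norm at most $H$. By (11), (14) and (17),
$$
\mathbb E\langle V,V'\rangle^L\le7,\qquad\mathbb E\langle W,W'\rangle^L\le7.\tag{18}
$$

If $x\in S$ and $\langle v_\omega(x),z\rangle\ge\tau$, then $g_{\omega'}(x)\le\gamma\sqrt{1-\tau^2}$ by (15). Equations (16) and (17) give
$$
\mathbb P(\langle V,z\rangle\ge\tau)\le4(1-\tau^2)^L+4H^{-4L}\qquad(0\le\tau<1).
$$
Letting $\tau\uparrow1$ for $z$ and $-z$ shows that $\mathbb E\langle V,z\rangle^L\le1+8H^{L/2-4L}\le2$. By (3) and (18), $V/C$ is $L$-regular.

**Step 4: the contradiction.** Theorem 4.2, (2) and (18) give
$$
\|\langle V,W\rangle\|_p^2\le\|\langle V,V'\rangle\|_p\,\|\langle W,W'\rangle\|_p\le C\sqrt{p/L}=C/\sqrt{C_0}.
$$
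On the other hand, $S\subseteq A$, so (13) and (14) give
$$
\mathbb P(\langle V,W\rangle\ge1)\ge e^{-\lambda}-H^{-7L}\ge e^{-\lambda}/2 .
$$
Hence $\|\langle V,W\rangle\|_p^2\ge(e^{-\lambda}/2)^{2/p}\ge1/(2e)$. The two bounds are incompatible when $C_0$ is a sufficiently large absolute constant. ∎

To deduce Theorem 4.1, let $F_1,F_2$ be the laws of $X,Y$, and take $r\equiv r_0$. Then $(\mu\otimes\mu)\{x\sim y\}\ge e^{-\lambda}/2$. The set $A_0=\{x:\mu(B(x,r_0))\ge e^{-\lambda}/4\}$ therefore satisfies
$$
\int\mu\big(A_0\cap B(y,r_0)\big)\,d\mu(y)\ge e^{-\lambda}/4 .
$$
For some $y$, the set $A=A_0\cap B(y,r_0)$ has mass at least $e^{-\lambda}/4\ge e^{-3\lambda}$. Apply Proposition C.1 with $3\lambda$ in place of $\lambda$. ∎

## Appendix D: Proof of Theorem 3.1

### D.1 The lower bound

Let $\mu=(F_1+F_2)/2$ and $\delta=k/(4N)$. Let $r(x)$ be the least radius with $\mu(B(x,r(x)))=\delta$. This function is positive and 1-Lipschitz. Put
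$$
q_a=(F_a\otimes F_a)\{|x-y|\le r(x)\}.
$$

Condition on two observations $x,y$ from cluster $a$ with $|x-y|\le r(x)$. The expected number of other observations in $B(x,r(x))$ is at most $2N\delta=k/2$. By Markov's inequality, $x$ chooses $y$ with probability at least $1/2$. Thus (1) gives
$$
\rho_a\ge\frac{q_a}{16\delta}\ge\frac{q_a}{4}.\tag{19}
$$

**The case $\ell=d$.** We use Stone's cone argument. A sample of $J=\lceil1/\delta\rceil\le2/\delta$ points from $\mu$ meets any given ball $B(x,r(x))$ with probability at least $1/2$. Hence there are $J$ fixed anchors such that the points $x$ having an anchor within distance $r(x)$ have $F_a$-mass at least $1/2$.

Partition these points by their nearest anchor. Then split each part into at most $5^d$ cones at that anchor, each of angular diameter at most $\pi/3$. Two points in one cell with anchor $o$ satisfy
$$
|x-y|\le\max\{|x-o|,|y-o|\}\le\max\{r(x),r(y)\}.
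$$
Cauchy–Schwarz gives $2q_a\ge1/(4J5^d)$. By (19), $\rho_a\ge5^{-d}/256$. This holds for all parameter values and proves part (a) when $\ell=d$.

**The case $\ell=\log(eN/k)<d$.** Choose $r_0>0$ with
$$
\mu\{r<r_0\}\le\delta/2\le\mu\{r\le r_0\},
$$
and let $A_0=\{r\le r_0\}$. For $x\in A_0$, the points $y\in B(x,r(x))$ with $r(y)\ge r_0$ have mass at least $\delta/2$. Each of them satisfies $y\sim x$, in the notation of Appendix C. The Lipschitz property also gives $r_0\le r(y)\le2r(x)$. Finally,
$$
\int\mu\big(A_0\cap B(y,r_0)\big)\,d\mu(y)=\int_{A_0}\mu(B(x,r_0))\,d\mu(x)\ge\delta^2/2\ge e^{-4\ell}.
$$
Some set $A=A_0\cap B(y,r_0)$ therefore satisfies the hypotheses of Proposition C.1 with $\lambda=4\ell$.

Since $x\sim y$ implies $|x-y|\le\max\{r(x),r(y)\}$, we have
$$
q_1+q_2\ge\varepsilon\ge(2d/\ell)^{-C\ell}.
$$
Together with (19), this proves part (a). ∎

### D.2 The construction

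An **$(M,K)$-configuration** consists of two sets of $M$ sites and a distance threshold with two properties:

- Distinct sites in the same set are farther apart than the threshold.
- Every site has exactly $K$ sites of the other set within the threshold.

Take $J$ widely separated translates of such a configuration. Let $F_a$ be uniform on sufficiently small balls around all $JM$ sites of type $a$.

Fix an observation. Let $U$ count the other observations of its cluster at its site. Let $W$ count the observations of the other cluster at its $K$ adjacent sites. At most $U+(k-W)_+$ of its $k$ neighbors belong to its own cluster. The variable $W$ is binomial with mean $\nu=nK/(JM)$, and $\mathbb EU\le\nu/K$. Both baselines are at least $1/3$. If $\nu\ge2k$, the Chernoff bound therefore gives
$$
\max\{\rho_1,\rho_2\}\le\frac{3\nu}{kK}+3e^{-\nu/8}.\tag{20}
$$

Write $\Lambda=\ell\log(2d)/\log(2\ell)\ge\ell$, and let $\ell_0$ be a large absolute constant. If $d\le\ell_0$, take $F_1=F_2$ and adjust $C$. If $\ell\le\ell_0<d$, then $N/k\le e^{\ell_0}$, and the simplex example of Section 1 gives $\max\{\rho_1,\rho_2\}\le C/d\le Ce^{-c\Lambda}$.

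For $\ell>\ell_0$, we use codes as in [7, 12] to find a configuration in $\mathbb R^d$ with
$$
K/M\ge e^{-\ell/8},\qquad K\ge e^{c\Lambda}.\tag{21}
$$
A word of length $b$ over $\mathbb F_q$ is embedded in $\mathbb R^{qb}$ by replacing each symbol with a standard basis vector. Squared Euclidean distance is then twice Hamming distance.

**The case $\ell\le d^{1/8}$.** Let $q$ be a power of two with $\sqrt d/2<q\le\sqrt d$, and let $t=\lfloor\ell/(8\log\ell)\rfloor$. Take the evaluations on $\mathbb F_q$ of the polynomials of degree less than $t$ as one set. Take the evaluations of the monic polynomials of degree $t$ as the other.

Distinct words in the same set agree in at most $t-1$ places. Every word agrees in $t$ places with exactly $\binom qt$ words of the other set, and with none in more. Thus $M=q^t$ and $K=\binom qt\ge(q/t)^t$. It follows that $K/M\ge t^{-t}\ge e^{-\ell/8}$ and $K\ge d^{t/4}$, which gives (21).

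**The case $\ell>d^{1/8}$.** Here $\Lambda\le8\ell$. We use two published facts:

- For every $i\ge1$ there is a function field over $\mathbb F_{1024}$ with genus at most $32^i$ and at least $31\cdot32^i$ rational places [9].
- A function field of genus $g$ with at least $b$ rational places gives, for each integer $0\le j<b$, a linear code of length $b$, dimension at least $j+1-g$ and minimum distance at least $b-j$ [19, Section 2.2].

Choose the largest $b=31\cdot32^i$ with $1024b\le\ell$, and take $j=b/2-1$. The resulting code has minimum distance greater than $b/2$ and at most $1024^{b/2+b/31}$ cosets. Some coset therefore contains at least
$$
\binom b{b/2}\frac{1023^{b/2}}{1024^{b/2+b/31}}\ \ge\ \frac{2^{21b/31}}{b+1}\Big(\frac{1023}{1024}\Big)^{b/2}\ \ge\ 2^{b/2}
$$
words of weight $b/2$.

By translation invariance, the code and this coset form a configuration with Hamming threshold $b/2$. It lies in dimension $1024b\le d$, and has $K\ge2^{b/2}$ and $M\le1024^b\le e^{\ell/8}$. Since $b\ge2^{-15}\ell$, (21) follows.

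**The number of translates.** Put $\nu_0=nK/M$. From (21) and $e^\ell\le2en/k$,
$$
\nu_0\ge\tfrac12k(n/k)^{7/8}.
$$
Choose $J=\lceil\nu_0/(k\sqrt K)\rceil$. Then
$$
\min\{\nu_0,\ k\sqrt K/2\}\le\nu\le k\sqrt K .
$$
For large $\ell_0$, both $n/k$ and $K$ are large, so $\nu\ge2k$. The assumption $n\ge\log^2d$ gives $\Lambda\le C\sqrt n\log(2en)\le Cn^{7/8}$. Hence
$$
\nu\ge\tfrac12\min\{n^{7/8},\sqrt K\}\ge c\Lambda .
$$
Substituting into (20) gives
$$
\max\{\rho_1,\rho_2\}\le3K^{-1/2}+3e^{-\nu/8}\le Ce^{-c\Lambda},
$$
which proves part (b). ∎
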